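# A Tight Logarithmic Gap Between the Node-Cut and Arborescence Formulations of the Generalized Regenerator Location Problem

Claude

*Autonomous unpublished manuscript*

Optical signals have limited reach, and the *generalized regenerator location problem* (GRLP) asks for the fewest regenerators, chosen among $n$ candidate sites, that let all terminals communicate. The main theorem of Chen, Ljubić, and Raghavan (2015) asserts that their node-cut, flow, and arborescence formulations give the same linear programming (LP) bound. We show that this fails for the arborescence formulation, and we determine the worst-case ratio up to a constant factor. With unit costs, the arborescence bound is at most $16\log_2 n+9$ times the node-cut bound. With origins chosen as in their paper, the ratio can exceed $(\log_2 n)/20$ for infinitely many $n$. The upper bound also holds for a stronger formulation with a common forest, which can improve on all the earlier ones by a factor of $(\log_2 n)/2$. Still with unit costs, the worst-case ratio is $\Theta(\log h)$ when the communication graph on the candidate sites has no $K_h$ minor, and it is bounded by a constant when the fiber network is planar or excludes a fixed minor. With two different regenerator costs, the ratio can be polynomial in $n$.

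*Keywords:* optical network design; regenerator location; extended formulations; node cuts; LP relaxations

## 1. Introduction

A signal in an optical fiber degrades as it travels, and it has to be restored before it has covered more than a given distance $d_{\max}$. The regenerators that do this are expensive, so an operator wants to install them at few sites. Exact methods for choosing the sites depend on LP bounds. It is therefore useful to know how much of the bound is lost when a large model is replaced by a small one.

We study this question for the *generalized regenerator location problem* (GRLP). The input is a fiber network $G$ with edge lengths, a set $S$ of $n$ candidate sites, and a set $T$ of terminals. One seeks a smallest set $L\subseteq S$ such that any two terminals can exchange a signal that is regenerated only at nodes of $L$. When every node is both a site and a terminal, this is the *regenerator location problem* (RLP).

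Chen et al. (2015) gave several formulations of the GRLP. The model $\mathrm{DCUT}_{x,y}$ builds an arborescence for each origin. The models SCUT and $\mathrm{MCF}_y^+$ are a cut model and a flow model obtained by splitting nodes, and NSCUT expresses SCUT in node variables alone. Their Theorem 1 states that these models have the same LP value $v_{\mathrm{LP}}$. On that basis they chose NSCUT, which has the fewest variables, for their branch-and-cut algorithm.

**Our Contribution.** We show that the equality with $\mathrm{DCUT}_{x,y}$ is false, and we replace it by a comparison that is tight up to a constant factor. We also strengthen $\mathrm{DCUT}_{x,y}$ to a model FCUT in which all arborescences share one forest. For unit costs we prove

$$v_{\mathrm{LP}}(\mathrm{NSCUT})\le v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y})\le v_{\mathrm{LP}}(\mathrm{FCUT})\le(16\log_2 n+9)\,v_{\mathrm{LP}}(\mathrm{NSCUT}),$$

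whatever the number of terminals. With origins chosen as in Chen et al. (2015), each of the first two inequalities can by itself account for a factor $\Omega(\log n)$. For the first inequality we use a product of cycles of many different lengths.

For unit costs, the factor becomes $\Theta(\log h)$ if the communication graph on $S$ has no $K_h$ minor. It is a constant if the fiber network excludes a fixed minor, although the communication graph may then be dense. The assumption on costs cannot be dropped, since two cost values allow a ratio of $\Omega(n^{0.0418})$.

**Organization of the Paper.** A review of related work completes this section. In §2 we fix notation and bound a graph parameter that controls the comparison. Section 3 presents the formulations, a small counterexample, and the strengthening. Section 4 proves the upper and lower bounds, §5 treats the weighted GRLP, and §6 concludes.

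### 1.1. Related Literature

Chen et al. (2010) studied the RLP through its connection with maximum leaf spanning trees. Li and Aneja (2017) investigated its set covering polytope, and Li and Aneja (2020) gave a further branch-and-cut method for the GRLP.

The closest comparisons of node and arc models concern connected subgraphs. Wang et al. (2017) determined when separator inequalities describe the connected subgraph polytope. Rehfeldt et al. (2022) compared formulations of the maximum-weight connected subgraph problem and found arc-based models to be stronger than the node-separator model. Our small counterexample is an instance of that phenomenon. Our large ratios use an additional feature of the GRLP: a terminal may be reached through any of several sites but cannot relay a signal. We know of no earlier determination of the worst-case ratio in this setting.

This feature makes the GRLP a node-weighted form of the generalized connectivity problem, whose edge-weighted relaxation was analyzed by Chekuri et al. (2011). With a single origin it is the node-weighted group Steiner tree problem. Belgi and Nutov (2026) give hardness results for that problem, as well as approximation algorithms on graphs of bounded degree or with an excluded minor.

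Zosin and Khuller (2002) constructed directed Steiner tree instances with an integrality gap of order $\log n/\log\log n$. We borrow their idea of balancing expensive access from the root against a cheap layer shared by many commodities. Li and Laekhanukit (2022) extended that construction to a polynomial gap, and §5 uses their graphs directly. Our upper bounds rest on known low-diameter decompositions, which are credited in §2.2.

## 2. Preliminaries

Logarithms are to base two. For a vector $y$ and a set $U$ we write $y(U)=\sum_{i\in U}y_i$. All regenerators have unit cost until §5.

### 2.1. The Communication Graph

We use the setting of Chen et al. (2015). The *communication graph* $B$ joins two nodes when their distance in $G$ is at most $d_{\max}$. Its nodes may be assumed to be partitioned into the *s-nodes* $S$ and the *t-nodes* $T$. Two t-nodes that are not adjacent in $B$ form an *NDC pair*. A set $L\subseteq S$ is feasible if each NDC pair is joined in $B$ by a path with all internal nodes in $L$. We assume that $S$ is feasible and that there is at least one NDC pair. Every graph is a communication graph, as one sees by taking unit lengths and $d_{\max}=1$.

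Let $B_S=(S,E_S)$ be the subgraph induced by $S$, and let $\Gamma(t)$ be the set of s-nodes adjacent to the t-node $t$. For $U\subseteq S$, let $E(U)$ and $\delta(U)$ be the sets of edges of $B_S$ with both ends and with exactly one end in $U$. Let $\mathrm{Ball}(u,R)$ be the set of nodes within $R$ edges of $u$ in $B_S$.

Each NDC pair is oriented from an *origin* $r$ to a *destination* $d$, which gives a set $D$ of ordered pairs. Chen et al. (2015) use two rules. One takes the node of smaller index as the origin. The other repeatedly makes a node that lies in the most remaining pairs the origin of all of them. Our upper bounds hold for every orientation. Our examples work under both rules, with the origins numbered first.

Let $V_O$ and $V_D$ be the sets of origins and destinations, using separate copies of a t-node that has both roles. Put $V_D(r)=\{d\mid (r,d)\in D\}$. The directed graph $H=(V_H,A_H)$ has node set $V_O\cup V_D\cup S$. Its arcs are both orientations of each edge of $E_S$, the arcs from each origin $r$ to $\Gamma(r)$, and the arcs from $\Gamma(d)$ to each destination $d$. We write $\delta^-(W)$ for the set of arcs entering $W\subseteq V_H$.

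### 2.2. Linked Families of Trees

A *linked family* assigns to each $u\in S$ a subtree $Q_u$ of $B_S$ containing $u$, such that $Q_u$ and $Q_v$ share a node whenever $\{u,v\}\in E_S$. Let $\tau$ be the least number for which there is a random linked family in which every $Q_u$ has at most $\tau$ edges in expectation. In §4 these trees will convert node capacities into edge capacities.

We obtain linked families by repeated sampling, much as one obtains the sparse covers of Awerbuch and Peleg (1990) from random partitions.

**Lemma 1.** *Let $\pi\colon S\to S$ be a random map with $\pi(u)\in\mathrm{Ball}(u,\rho)$ for all $u$. Suppose that, for each $u$, the map is constant on $\mathrm{Ball}(u,1)$ with probability at least $p>0$. Then $\tau\le\rho/p$.*

**Proof.** Draw independent copies $\pi_1,\pi_2,\dots$ of $\pi$. Let $\kappa(u)$ be the first index at which the map is constant on $\mathrm{Ball}(u,1)$. In a breadth-first search tree rooted at $u$, let $Q_u$ be the union of the paths to $\pi_1(u),\dots,\pi_{\kappa(u)}(u)$. Its expected number of edges is at most $\rho\,\mathbb E[\kappa(u)]\le\rho/p$. If $\{u,v\}\in E_S$ and $\kappa(u)\le\kappa(v)$, then $\pi_{\kappa(u)}(u)=\pi_{\kappa(u)}(v)$ lies in both trees. □

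**Lemma 2.** *Let $h\ge4$.*

(a) *Every instance has $\tau\le4\log n+2$.*

(b) *If $B_S$ has no $K_h$ minor, then $\tau=O(\log h)$.*

(c) *If the fiber network $G$ has no $K_h$ minor, then $\tau$ is bounded by a function of $h$ alone.*

**Proof.** (a) We use the partition of Călinescu et al. (2005), analyzed as in Mendel and Naor (2007). The case $n=1$ is trivial. Otherwise put $\rho=\lceil2\log n\rceil$. Choose a uniformly random order of $S$ and, independently, a uniform $R\in\{1,\dots,\rho\}$. Let $\pi(v)$ be the first node of $\mathrm{Ball}(v,R)$.

Fix $u$ and write $b(R)=|\mathrm{Ball}(u,R)|$. Every $v\in\mathrm{Ball}(u,1)$ satisfies

$$\mathrm{Ball}(u,R-1)\subseteq\mathrm{Ball}(v,R)\subseteq\mathrm{Ball}(u,R+1).$$

So $\pi$ is constant on $\mathrm{Ball}(u,1)$ whenever the first node of the largest ball lies in the smallest. By the inequality of arithmetic and geometric means, the probability of this event is

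$$\frac1\rho\sum_{R=1}^{\rho}\frac{b(R-1)}{b(R+1)}\ge\left(\frac{b(0)\,b(1)}{b(\rho)\,b(\rho+1)}\right)^{1/\rho}\ge n^{-2/\rho}\ge\frac12 .$$

Lemma 1 gives $\tau\le2\rho\le4\log n+2$.

(b) Conroy and Filtser (2025, Theorem 2) prove the following, with $\beta=O(\log h)$ and an absolute constant $\gamma_0>0$. For each $\rho>0$, a graph with no $K_h$ minor has a random partition in which nodes of the same cluster are at distance at most $\rho$. Moreover, for $0\le\gamma\le\gamma_0$, each ball of radius $\gamma\rho$ lies in one cluster with probability at least $\exp(-\beta\gamma)$.

Take $\rho=\max\{\beta,1/\gamma_0\}$ and $\gamma=1/\rho$, and let $\pi$ send each cluster to one of its nodes. Lemma 1 applies with $p=1/3$.

(c) Regard the edges of $G$ as segments of the given lengths. Subdivide them at the finitely many points whose distance from some s-node is exactly $d_{\max}/2$. This creates no $K_h$ minor. For $u\in S$, the nodes of the subdivision within distance $d_{\max}/2$ of $u$ form a connected set. The sets of $u$ and $v$ meet exactly when $u$ and $v$ are within distance $d_{\max}$. Hence $B_S$ is an intersection graph of connected subgraphs of a graph with no $K_h$ minor.

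The class of these graphs has asymptotic dimension at most $2^{h-2}-1$ (Abrishami et al. 2026, Theorem 1.3, as stated in Davies et al. 2026). In particular, for some $f_h$ depending only on $h$, the set $S$ has a partition into clusters, colored with $2^{h-2}$ colors, such that:

- nodes of the same cluster are at distance at most $f_h$ in $B_S$;
- distinct clusters of the same color are at distance greater than two.

Thus $\mathrm{Ball}(u,1)$ meets at most $2^{h-2}$ clusters. Fix a representative of each cluster. In a breadth-first search tree rooted at $u$, let $Q_u$ be the union of the paths to the representatives of the clusters meeting $\mathrm{Ball}(u,1)$. If $u$ and $v$ are adjacent, both trees contain the representative of the cluster of $u$. Therefore $\tau\le2^{h-2}(f_h+1)$. □

## 3. Mathematical Programming Formulations

Every model below minimizes the number of selected sites, written $y(S)$, over binary variables. Its LP relaxation lets each variable range over $[0,1]$.

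### 3.1. Natural and Extended Formulations

We first recall the models of Chen et al. (2015). The constraints of NSCUT are

$$y(C)\ge1\qquad\text{for all }(r,d)\in D\text{ and all }C\subseteq S\text{ meeting every }r\text{–}d\text{ path in }H. \tag{1}$$

SCUT is the directed cut model on the graph obtained from $H$ by replacing each s-node with an arc of cost one. All other arcs are free. The model $\mathrm{MCF}_y^+$ sends a unit flow in $H$ for each pair in $D$, and each of these flows may bring at most $y_i$ into the s-node $i$.

The model $\mathrm{DCUT}_{x,y}$ has an arc vector $x^r$ for each origin $r$, subject to

$$x^r(\delta^-(W))\ge1\qquad\forall\,W\subseteq V_H\setminus\{r\},\ W\cap V_D(r)\ne\varnothing, \tag{2}$$

$$x^r(\delta^-(i))\le y_i\qquad\forall\,i\in S, \tag{3}$$

$$x^r(\delta^-(d))=1\qquad\forall\,d\in V_D(r). \tag{4}$$

We have substituted out their variables $y_i^r=x^r(\delta^-(i))$. The following part of their comparison is correct.

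**Lemma 3 (Chen et al. 2015).** $v_{\mathrm{LP}}(\mathrm{SCUT})=v_{\mathrm{LP}}(\mathrm{MCF}_y^+)=v_{\mathrm{LP}}(\mathrm{NSCUT})\le v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y})$.

**Proof.** The free arcs of SCUT can be set to one. By the max-flow min-cut theorem, each of the first three relaxations then says that every pair in $D$ can send a unit flow under node capacities $y$. By (2) and (3), the vector $x^r$ supports such a flow to each $d\in V_D(r)$. □

### 3.2. A Counterexample to the Equivalence

Call $U\subseteq S$ an *$r$-set* if $\Gamma(d)\subseteq U$ for some $d\in V_D(r)$. Let $\delta_r^-(U)$ consist of the arcs that enter $U$ from $S\cup\{r\}$. No arc enters an origin, so (2) with $W=U\cup\{d\}\cup(V_O\setminus\{r\})$ gives

$$x^r(\delta_r^-(U))\ge1\qquad\text{for every }r\text{-set }U. \tag{5}$$

All our lower bounds for $\mathrm{DCUT}_{x,y}$ come from averaging these inequalities.

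**Lemma 4.** *Let $w\in\mathbb R_+^S$ and $\theta>0$. Suppose that there are an origin $r$ and a random $r$-set $U$ such that every arc with head $i\in S$ belongs to $\delta_r^-(U)$ with probability at most $w_i/\theta$. Then every LP solution of $\mathrm{DCUT}_{x,y}$ satisfies $\sum_{i\in S}w_iy_i\ge\theta$.*

**Proof.** By (5) and (3),

$$1\le\mathbb E\big[x^r(\delta_r^-(U))\big]\le\sum_{i\in S}\frac{w_i}{\theta}\,x^r(\delta^-(i))\le\frac1\theta\sum_{i\in S}w_iy_i.\qquad\square$$

**Lemma 5.** *There is an instance with six s-nodes and three t-nodes for which $v_{\mathrm{LP}}(\mathrm{NSCUT})\le9/2$ and $v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y})\ge5$.*

**Proof.** Let $B_S$ be the cycle $u_1,v_{12},u_2,v_{23},u_3,v_{13}$. For $i=1,2,3$, let the t-node $t_i$ be adjacent only to $u_i$. Give each node $u_i$ the value $1$ and each node $v_{ij}$ the value $1/2$. Every pair can send half a unit each way around the cycle, which proves the first bound.

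Under either orientation rule, one origin has two destinations. By symmetry let it be $r=t_1$. Consider the five $r$-sets

$$S,\qquad\{u_2\},\qquad\{u_3\},\qquad\{v_{12},u_2,v_{23}\},\qquad\{v_{13},u_3,v_{23}\}.$$

Their arc sets $\delta_r^-(\cdot)$ are pairwise disjoint. Choose one of the five uniformly and apply Lemma 4 with $w\equiv1$ and $\theta=5$. □

The example locates the error in the proof of Theorem 1 of Chen et al. (2015). Its last step assumes that two commodities with the same origin can be rerouted to reach a node along the same paths. Here the capacities force the flows to $t_2$ and $t_3$ to enter $v_{23}$ from opposite sides.

### 3.3. Strengthening

In $\mathrm{DCUT}_{x,y}$ different origins may use unrelated edges, although one forest on the selected sites can serve them all. We add a variable $z_e$ for each $e\in E_S$ and the constraints

$$x^r_{ij}+x^r_{ji}\le z_e\qquad\forall\,r\in V_O,\ e=\{i,j\}\in E_S, \tag{6}$$

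$$z(E(U))\le y(U\setminus\{i\})\qquad\forall\,i\in U\subseteq S. \tag{7}$$

We call the resulting model FCUT. Both ingredients are familiar from other network design problems. See Magnanti and Raghavan (2005) for couplings such as (6), and Goemans (1994) for the generalized subtour elimination constraints (7).

**Lemma 6.** *FCUT is a valid formulation of the GRLP, and its LP relaxation can be solved in polynomial time.*

**Proof.** In a binary solution, (2) and (3) give each pair a path through selected sites.

Conversely, let $L$ be feasible. Let $y$ and $z$ be the incidence vectors of $L$ and of a maximal forest of the subgraph induced by $L$. They satisfy (7). For each origin $r$ and each tree of the forest that meets $\Gamma(r)$, take one arc from $r$ into the tree and direct the tree away from that arc. Each $d\in V_D(r)$ is adjacent to one of these trees, and we take one arc from such a tree to $d$. The resulting $x^r$ satisfies (2)–(4) and (6).

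Constraints (2) are separated by maximum flow computations. For fixed $i$, constraints (7) are separated by minimizing the submodular function $y(U)-z(E(U))$ over the sets containing $i$. □

**Lemma 7.** *For every $m\ge1$ there is an instance with $n=2^m$ for which $v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y})\le2$ and $v_{\mathrm{LP}}(\mathrm{FCUT})\ge m$.*

**Proof.** Let $B_S$ be the hypercube $\{0,1\}^m$. For each coordinate $a$ create t-nodes $r_a$ and $d_a$, with $\Gamma(r_a)=\{v\mid v_a=0\}$ and $\Gamma(d_a)=\{v\mid v_a=1\}$. Make all pairs of t-nodes adjacent except the pairs $(r_a,d_a)$.

Let $x^{r_a}$ be the unit flow spread evenly over the $2^{m-1}$ edges in direction $a$. Together with $y\equiv2^{1-m}$, this satisfies (2)–(4) at cost $2$.

In FCUT, apply (5) to the $r_a$-set $\Gamma(d_a)$. By (6), the edges in direction $a$ have total $z$-value at least one. Hence $z(E_S)\ge m$, and (7) with $U=S$ gives $y(S)\ge m$. □

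## 4. Worst-Case Comparison of the Formulations

### 4.1. The Upper Bound

We turn an LP solution of NSCUT into one of FCUT. The first step spreads the capacity of each node over the edges of its tree.

**Lemma 8.** *For every LP solution $y$ of NSCUT there is a vector $c\in\mathbb R_+^{E_S}$ with $c(E_S)\le\tau\,y(S)$ such that*

$$y(\Gamma(r)\cap U)+c(\delta(U))+y(\Gamma(d)\setminus U)\ge1\qquad\forall\,(r,d)\in D,\ U\subseteq S. \tag{8}$$

**Proof.** Take a random linked family attaining $\tau$, and set $c_e=\sum_{u\in S}y_u\Pr[e\in Q_u]$. Then $c(E_S)\le\tau\,y(S)$.

Fix $(r,d)$ and $U$. Let $C$ be the random set of nodes $u$ whose tree $Q_u$ contains an edge of $\delta(U)$. Then $\mathbb E[y(C)]\le c(\delta(U))$. If $\{u,v\}\in\delta(U)$, the graph $Q_u\cup Q_v$ is connected and has nodes on both sides of the cut. Thus $u\in C$ or $v\in C$.

Now consider an $r$–$d$ path in $H$. Its first s-node is in $U$, or its last s-node is outside $U$, or it uses an edge of $\delta(U)$. In each case it meets $(\Gamma(r)\cap U)\cup C\cup(\Gamma(d)\setminus U)$. Apply (1) to this set and take expectations. □

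The capacities $c$ may add up to more than one at a node. To respect the bounds $y_i\le1$, we use a standard uncrossing property of minimal solutions (compare Goemans and Myung 1993).

**Lemma 9.** *Fix an origin $r$, and let $x\in\mathbb R_+^{A_H}$ be coordinatewise minimal subject to (2). Then $x(\delta^-(v))\le1$ for every $v\in V_H$, and $x_{ij}+x_{ji}\le1$ for every $\{i,j\}\in E_S$.*

**Proof.** Call a set in (2) *tight* if its constraint holds with equality. By minimality, every arc of positive value enters a tight set.

Let $a_1,\dots,a_p$ be the arcs of positive value entering $v$. We may assume $p\ge1$. Let $a_l$ enter the tight set $W_l$, and put $Y_l=W_1\cap\dots\cap W_l$. For $l\ge2$ the set $Y_{l-1}\cup W_l$ occurs in (2), so submodularity gives

$$x(\delta^-(Y_l))\le x(\delta^-(Y_{l-1}))+x(\delta^-(W_l))-x(\delta^-(Y_{l-1}\cup W_l))\le x(\delta^-(Y_{l-1})).$$

Hence $x(\delta^-(Y_p))\le1$. All of $a_1,\dots,a_p$ enter $Y_p$, which proves the first claim.

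For the second claim we may now assume that both arcs have positive value. Let $(i,j)$ and $(j,i)$ enter the tight sets $W$ and $W'$. Both arcs lie inside $W\cup W'$, and every arc entering the union enters $W$ or $W'$. Therefore

$$2=x(\delta^-(W))+x(\delta^-(W'))\ge x(\delta^-(W\cup W'))+x_{ij}+x_{ji}\ge1+x_{ij}+x_{ji}.\qquad\square$$

**Theorem 1.** *For every GRLP instance with unit costs and every orientation of its NDC pairs,*

$$v_{\mathrm{LP}}(\mathrm{NSCUT})\le v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y})\le v_{\mathrm{LP}}(\mathrm{FCUT})\le(1+4\tau)\,v_{\mathrm{LP}}(\mathrm{NSCUT}).$$

*The factor $1+4\tau$ is at most $16\log n+9$. For $h\ge4$, it is $O(\log h)$ if $B_S$ has no $K_h$ minor, and it is bounded by a function of $h$ if $G$ has no $K_h$ minor.*

**Proof.** The first inequality is in Lemma 3, and the second holds because FCUT adds constraints. The estimates of the factor follow from Lemma 2. For the third inequality, let $y$ be an LP solution of NSCUT and take $c$ from Lemma 8.

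*Node and edge variables.* Define

$$\hat y_i=\min\{1,\ y_i+2c(\delta(i))\},\qquad Z=\{i\in S\mid\hat y_i=1\}.$$

Then $\hat y(S)\le y(S)+4c(E_S)\le(1+4\tau)y(S)$. Let $\Phi$ be the edge set of a maximal forest of $(Z,E(Z))$, and set

$$(\hat c_e,\hat z_e)=\begin{cases}(1,1),&e\in\Phi,\\(0,0),&e\in E(Z)\setminus\Phi,\\(c_e,2c_e),&e\notin E(Z).\end{cases}$$

Every $j\notin Z$ satisfies $\hat z(\delta(j))=2c(\delta(j))\le\hat y_j$. In particular, $\hat z\le1$.

To check (7), let $i\in U\subseteq S$. If $U$ misses $Z$, charge each edge of $E(U)$ to an end other than $i$. This gives $\hat z(E(U))\le\hat y(U\setminus\{i\})$. If $U$ meets $Z$, then $\Phi$ has at most $|U\cap Z|-1$ edges inside $U$, so

$$\hat z(E(U))\le|U\cap Z|-1+\sum_{j\in U\setminus Z}\hat z(\delta(j))\le\hat y(U)-1\le\hat y(U\setminus\{i\}).$$

*Arc variables.* Fix an origin $r$. Give capacity $\hat c_e$ to both orientations of each edge $e$, and capacity $y_i$ to each arc $(r,i)$. Arcs into destinations get capacity one, and arcs out of other origins get capacity zero.

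These capacities satisfy (2). Indeed, let $r\notin W$ and $d\in W\cap V_D(r)$, and put $U=W\cap S$. If $\delta(U)$ contains an edge of $E(Z)$, then it contains an edge of $\Phi$, which has capacity one. Otherwise $\hat c=c$ on $\delta(U)$, and the capacity entering $W$ is at least the left side of (8).

Let $\hat x^r$ be a coordinatewise minimal nonnegative vector that lies below these capacities and satisfies (2). We check the remaining constraints.

- Lemma 9 gives $\hat x^r\le1$, and it gives (3) for $i\in Z$. For $i\notin Z$, the capacity entering $i$ is at most $y_i+c(\delta(i))\le\hat y_i$.
- Equation (4) follows from Lemma 9 and from (2) with $W=\{d\}$.
- Constraint (6) follows from Lemma 9 for $e\in\Phi$, and from $\hat z_e=2\hat c_e$ for all other edges.

Thus $(\hat x,\hat y,\hat z)$ is an LP solution of FCUT of the required cost. □

Lemma 8 also limits how far NSCUT can be from the integer optimum.

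**Corollary 1.** *With unit costs, $n\ge2$, and $k\ge2$ NDC pairs, the integrality gap of NSCUT is $O(\log^4n\log^2k)$.*

**Proof.** Chekuri et al. (2011) consider a graph with $n'$ nodes and $k$ pairs of disjoint node sets. Suppose that edge capacities give value at least one to every cut separating the two sets of a pair. Their integrality gap bound yields a subgraph that contains a path between the two sets of each pair, and whose number of edges is $O(\log^3n'\log^2k)$ times the total capacity.

Give $B_S$ the capacities $c$ of Lemma 8. Attach two leaves $i'$ and $i''$ to each s-node $i$, by edges of capacity $y_i$. For $(r,d)\in D$, use the sets $\{i'\mid i\in\Gamma(r)\}$ and $\{i''\mid i\in\Gamma(d)\}$. The cut condition follows from (8), and the total capacity is at most $(\tau+2)y(S)=O(\log n)\,y(S)$. The s-nodes covered by the edges of the resulting subgraph form a feasible set, and there are at most two of them per edge. □

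### 4.2. A Matching Lower Bound

We now show that $\mathrm{DCUT}_{x,y}$ can exceed NSCUT by a logarithmic factor, even with one origin. Access from the origin will be expensive, so a cheap fractional solution spreads one unit of access over a large product of cycles. Each destination then collects this unit along its own coordinate directions. The destinations can share node capacity well, but they can share very little arc capacity.

Fix $q\ge1$ and put $g=4^q$. For each *level* $j=1,\dots,q$, let

$$\lambda_j=2^{j+1},\qquad m_j=\frac{4g}{\lambda_j},\qquad I_j=\{0,1,\dots,\lambda_j/4-1\}\subseteq\mathbb Z_{\lambda_j}.$$

The communication graph $B_q$ has three parts.

1. *Core.* The set $X=\prod_{j=1}^q(\mathbb Z_{\lambda_j})^{m_j}$ consists of s-nodes. We write the coordinates of $v\in X$ as $v_{j,a}$, with $1\le a\le m_j$. Two nodes are adjacent if they differ in exactly one coordinate, and there by $\pm1$.

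2. *Access paths.* There is a t-node $r$. For each $v\in X$ there is a path $r=v^g,v^{g-1},\dots,v^1,v^0=v$, whose $g-1$ internal nodes are new s-nodes.

3. *Destinations.* There is a t-node $d$ for each sequence $(a_j,s_j)_{j=1}^q$ with $1\le a_j\le m_j$ and $s_j\in\mathbb Z_{\lambda_j}$. These t-nodes are pairwise adjacent, and
$$\Gamma(d)=\{v\in X\mid v_{j,a_j}-s_j\in I_j\ \text{ for }j=1,\dots,q\}.$$

The NDC pairs are exactly the pairs $(r,d)$, and $r$ is the only origin. We have $n=g|X|$ and $|X|\ge4^{m_1}=4^g$. Also,

$$\log n=\log g+g\sum_{j=1}^q(j+1)2^{1-j}\le\log g+6g\le6.5\,g. \tag{9}$$

The cycle lengths grow quickly enough that the sum in (9) stays bounded. They also grow slowly enough that the sum in the next proof stays bounded.

**Lemma 10.** *On $B_q$ we have $v_{\mathrm{LP}}(\mathrm{NSCUT})<3g$.*

**Proof.** Set $y_v=2g/|X|\le1$ on the core, and give each internal node of an access path the value $1/|X|$. The cost is $2g+(g-1)$.

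For each destination $d=(a_j,s_j)_j$, we construct a random $r$–$d$ walk in $H$ that visits every s-node $i$ with probability at most $y_i$. A set $C$ meeting all $r$–$d$ paths always meets this walk, so (1) will follow from the union bound.

Choose a core node uniformly and reach it along its access path. Then perform phases $j=q,q-1,\dots,1$. In phase $j$, increase coordinate $(j,a_j)$ one step at a time. Stop at the unique element of $s_j+I_j$ that is congruent to its initial value modulo $\lambda_j/4$. After the last phase the walk is in $\Gamma(d)$, and it steps to $d$.

Each internal node of an access path is visited with probability $1/|X|$. Each phase acts as a four-to-one map on one coordinate. So at the start of phase $j$, the walk is at any given node with probability at most $4^{q-j}/|X|$. It can visit $v$ during that phase only if the phase starts at one of the $\lambda_j$ nodes that agree with $v$ outside coordinate $(j,a_j)$. Hence the walk visits $v\in X$ with probability at most

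$$\sum_{j=1}^q\frac{\lambda_j4^{q-j}}{|X|}=\frac{2g}{|X|}\sum_{j=1}^q2^{-j}<y_v.\qquad\square$$

**Lemma 11.** *On $B_q$ we have $v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y})\ge g^2$.*

**Proof.** Choose a destination $d$ and a depth $t\in\{0,\dots,g-1\}$, uniformly and independently. Consider the $r$-set

$$U=\{v^i\mid v\in\Gamma(d),\ 0\le i\le t\}.$$

A fixed core node satisfies the $q$ conditions defining $\Gamma(d)$ independently, each with probability $1/4$. It therefore lies in $\Gamma(d)$ with probability $1/g$.

An arc $(v^{i+1},v^i)$ of an access path enters $U$ exactly when $v\in\Gamma(d)$ and $t=i$. This has probability $1/g^2$. An arc of an access path directed away from the core never enters $U$.

Let $(u,v)$ be a core arc that changes coordinate $(j,a)$. It enters $U$ exactly when the following three independent events occur:

- $a_j=a$;
- $s_j$ is the unique shift with $v_{j,a}-s_j\in I_j$ and $u_{j,a}-s_j\notin I_j$;
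- $v$ satisfies the conditions of the other $q-1$ levels.

The probability is

$$\frac1{m_j}\cdot\frac1{\lambda_j}\cdot\frac1{4^{q-1}}=\frac1{4g}\cdot\frac4g=\frac1{g^2}.$$

Lemma 4 with $w\equiv1$ and $\theta=g^2$ completes the proof. □

**Theorem 2.** *For infinitely many $n$ there is a GRLP instance with unit costs, $n$ s-nodes, at most $n$ t-nodes, and one origin, such that*

$$v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y})>\frac{\log n}{20}\,v_{\mathrm{LP}}(\mathrm{NSCUT}).$$

*For unit costs, each of the ratios $v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y})/v_{\mathrm{LP}}(\mathrm{NSCUT})$ and $v_{\mathrm{LP}}(\mathrm{FCUT})/v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y})$ has worst-case value $\Theta(\log n)$ over instances with $n$ s-nodes. Each has worst-case value $\Theta(\log h)$ over instances in which $B_S$ has no $K_h$ minor.*

**Proof.** By Lemmas 10 and 11 and inequality (9), the first ratio on $B_q$ exceeds $g/3\ge(\log n)/19.5$. The number of t-nodes is $1+(4g)^q=1+4^{q(q+1)}\le1+4^g\le n$.

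Adding isolated s-nodes preserves the bounds of Lemmas 7, 10, and 11. Given any large $n$, take the largest $q$ with $6.5\cdot4^q\le\log n$, and pad $B_q$ to $n$ s-nodes. The first ratio then exceeds $(\log n)/78$. Padding the instance of Lemma 7 makes the second ratio at least $\lfloor\log n\rfloor/2$.

A graph on $h-1$ nodes has no $K_h$ minor, so taking $n=h-1$ gives the lower bounds in terms of $h$. Theorem 1 supplies all the matching upper bounds. □

## 5. Weighted GRLP

In the weighted GRLP a regenerator at site $i$ costs $w_i$, and each model minimizes $\sum_{i\in S}w_iy_i$. Lemma 8 may move capacity from a cheap site to edges at expensive sites, so the proof of Theorem 1 does not carry over. In fact, no polylogarithmic bound holds.

We use the following construction of Li and Laekhanukit (2022, §§3–4). There are arbitrarily large bipartite graphs with sides $A_1$ and $A_2$, and with $n=|A_1|+|A_2|$, that have these properties:

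- All nodes of $A_1$ have degree $p_1$, and all nodes of $A_2$ have degree $p_2$.
- The edges are partitioned into matchings $M_1,\dots,M_k$, each of size $s$. For $v\in A_2$, let $J_v$ be the set of indices of the matchings that cover $v$.
- For some $\alpha=\Omega(n^{0.0418})$, each $u\in A_1$ has a set $J_u\subseteq\{1,\dots,k\}$ with $|J_u|\le p_1/\alpha$, such that $|J_v\setminus J_u|\le p_2/\alpha$ for every neighbor $v$ of $u$.

They use these graphs to bound an integer optimum in a directed network. Lemma 4 shows that the same sets bound the fractional arborescence model, even when each edge can be used in both directions.

**Theorem 3.** *There are arbitrarily large weighted GRLP instances, with one origin and two positive cost values, for which $v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y})/v_{\mathrm{LP}}(\mathrm{NSCUT})=\Omega(n^{0.0418})$.*

**Proof.** Let $B_S$ be the bipartite graph above, with cost $p_1$ on $A_1$ and cost $p_2$ on $A_2$. Add an origin $r$ with $\Gamma(r)=A_1$. Add pairwise adjacent destinations $d_1,\dots,d_k$ with $\Gamma(d_t)=\{v\in A_2\mid t\in J_v\}$.

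The matching $M_t$ gives $s$ internally disjoint $r$–$d_t$ paths. Thus $y\equiv1/s$ satisfies (1), at cost $(p_1|A_1|+p_2|A_2|)/s=2k$.

Choose $t$ uniformly and take the $r$-set $U=\{i\in S\mid t\in J_i\}$. An arc with head $u\in A_1$ enters $U$ only if $t\in J_u$, which has probability at most $p_1/(\alpha k)$. An arc $(u,v)$ with head $v\in A_2$ enters $U$ only if $t\in J_v\setminus J_u$, which has probability at most $p_2/(\alpha k)$. Lemma 4 gives $v_{\mathrm{LP}}(\mathrm{DCUT}_{x,y})\ge\alpha k$, so the ratio is at least $\alpha/2$. □

## 6. Conclusions

The node-cut and arborescence formulations of the GRLP are not equally strong. With unit costs their worst-case ratio is $\Theta(\log n)$, and the same order holds between the arborescence model and its strengthening by a common forest. On planar fiber networks with unit costs, all these bounds are within a constant factor of one another. With site-dependent costs the node-cut model can lose a polynomial factor.

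NSCUT remains a valid integer formulation, so the correctness of the branch-and-cut algorithm of Chen et al. (2015) is unaffected. Our results concern worst-case bounds, and we have not tested whether the stronger models repay their size in computation. We leave open the leading constant for unit costs, the best constant for planar fiber networks, and the right exponent in the weighted case.
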